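\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\title[Optimal greedy rates for sparse minimizers]{Optimal Greedy Rates for Convex Objectives with a Sparse Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $E$ be a convex function on a Hilbert space, smooth of order $q$ and uniformly convex of order $p$, whose minimizer is $s$-sparse in an orthonormal basis. For $p>q$, Nguyen and Petrova proved that $k$ steps of Orthogonal Matching Pursuit give a $k$-sparse element with error $O(k^{-p(q-1)/(p-q)})$. We show that this is sharp for that algorithm, and that a new selection rule with three additional search directions does better under the same hypotheses. The exponent for a $k$-sparse output rises to $\frac{q(p+3q-2)}{2(p-q)}$. For the distance to the minimizer it rises from $\frac{q-1}{p-q}$ to $\frac{2q-1}{p-q}$. Both rates are optimal among deterministic methods built from basis elements and gradients. If $p=q=2$ and the condition number is $\kappa$, the minimizer is found exactly in $O(\kappa^{1/3}s)$ steps.

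\noindent
{\bf Key Words:} Greedy Algorithms, Sparse Minimizers, Acceleration, Lower Bounds.
\end{abstract}

\maketitle

\section{Introduction}

Minimizing a convex function $E$ of very many variables is a basic task in statistics, signal processing and numerical analysis. Greedy algorithms select elements from a dictionary and minimize $E$ over their span, and their error bounds do not involve the dimension. If $E$ is smooth of order $q$ and its minimizer lies in the convex hull of the dictionary, the standard bound after $k$ steps is $O(k^{1-q})$, see \cite{T1,GP,DT}. Faster rates are known for compact dictionaries of small entropy \cite{LZ} and for sparse minimizers. We study the latter, in the setting of Nguyen and Petrova \cite{NP}.

Let $H$ be a real Hilbert space with orthonormal basis $\{\varphi_j\}_{j\ge1}$, and write $c_j(x):=\lan x,\varphi_j\ran$. Let $E:H\to\mathbb R$ be convex, with bounded level set $\Omega:=\{x:E(x)\le E(0)\}$. We assume that $E$ has a minimizer $\bar x$ whose support $S:=\{j:c_j(\bar x)\ne0\}$ has $s$ elements, $1\le s<\infty$. Put
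$$B_E(x,h):=E(x+h)-E(x)-\lan E'(x),h\ran .$$
The hypotheses of \cite{NP} are the following, with $1<q\le2\le p<\infty$ and positive constants $M_0,M,\alpha,\beta$.

\medskip\noindent
{\bf Condition 0:} On $\Omega$, the Fr\'echet derivative $E'$ exists and has norm at most $M_0$.

\smallskip\noindent
{\bf Condition 1:} $B_E(x,h)\le\alpha\|h\|^q$ whenever $x\in\Omega$ and $\|h\|\le M$.

\smallskip\noindent
{\bf Condition 2:} $B_E(x,h)\ge\beta\|h\|^p$ whenever $x\in\Omega$ and $\|h\|\le M$.

\medskip
Nguyen and Petrova analyze Orthogonal Matching Pursuit, OMP(co). Its $m$-th step uses one gradient and one minimization over a space of dimension $m$. We introduce an augmented algorithm, AOMP(co), whose $m$-th step uses one gradient and one minimization over a space of dimension at most $m+3$. It needs no knowledge of $s$ or of the constants above. A second stage makes its output sparse.

Our main results are Theorems \ref{main} and \ref{sparse}. For $p>q$ and even $k\ge16s$, they produce in $k$ steps $k$-sparse elements $\hat x$ and $\tilde x$ with
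\begin{equation}\label{intro}
E(\hat x)-E(\bar x)\le Cs^{\frac{pq}{2(p-q)}}k^{-\frac{q(p+3q-2)}{2(p-q)}},\qquad
\|\tilde x-\bar x\|\le Cs^{\frac q{2(p-q)}}k^{-\frac{2q-1}{p-q}}.
\end{equation}
The powers of $s$ are those of \cite{NP}, and the decay in $k$ is strictly faster for all $p>q$. It is also faster than for the accelerated gradient methods of Nemirovski and Nesterov \cite{NN}, which are optimal when sparsity is not assumed. The table lists the decay exponents. Its middle row results from truncating the output of \cite{NN} and applying Condition 1.
$$
\renewcommand{\arraystretch}{1.6}
\begin{array}{l|c|c}
 &\text{value at a $k$-sparse output}&\text{distance to }\bar x\\\hline
\text{OMP(co)}&\frac{p(q-1)}{p-q}&\frac{q-1}{p-q}\\
\text{accelerated gradient}&\frac{q(3q-2)}{2(p-q)}&\frac{3q-2}{2(p-q)}\\
\text{this paper}&\frac{q(p+3q-2)}{2(p-q)}&\frac{2q-1}{p-q}
\end{array}
$$
For instance, if $E$ is strongly convex and $q=3/2$, the rates $k^{-2}$ and $k^{-1}$ of \cite{NP} become $k^{-27/4}$ and $k^{-4}$. The algorithm has to be changed to obtain this, since by Theorem \ref{omplow} the rates of \cite{NP} are sharp for OMP(co). Theorem \ref{low} shows that \eqref{intro} is optimal in both $s$ and $k$ among deterministic methods built from basis elements and gradients. The distance bound stays optimal, up to a logarithmic factor, when arbitrary search directions are allowed.

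For $p=q=2$ and condition number $\kappa$, the bounds of \cite{NP,T2} halve the error every $O(\kappa s)$ steps, and Zhang \cite{Z} proved that OMP(co) terminates in $O(\kappa s\log 2\kappa)$ steps. After a delay of $4s$ steps, our bound halves every $O((\kappa s)^{1/3})$ steps, and AOMP(co) terminates in $O(\kappa^{1/3}s)$ steps. Zhang needs the conditions only in sparse directions. Under that weaker hypothesis sparsity $O(\kappa s)$ is attainable \cite{AS}, and lowering the power of $\kappa$ is conditionally hard \cite{LMW}. We use the fact that Conditions 1 and 2 hold in all directions.

Several ingredients come from earlier work. The three extra directions are of the kind used in Nemirovski's subspace method \cite{Nem}, see also \cite{NZ}. Selecting an index when an accumulated gradient reaches a threshold is the principle of the inverse scale space method \cite{BMBO}. Our second selection score is a deterministic analogue of length-squared sampling \cite{FKV}. The new point is their combination, which keeps a sum of $m$ unit gradients bounded in the maximum norm while selecting at most $m$ indices.

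The exponent $2q-1$ occurs as a lower bound in Guzm\'an's problem \cite{G} on minimizing Euclidean-smooth functions over the $\ell_1$ ball. We recall, but have not been able to check, that 2026 preprints of Mart\'inez-Rubio, Bullins, Guzm\'an and Molina attain it there up to logarithms, using first-order information alone. Restarting such a method with known parameters would presumably give the second bound in \eqref{intro} up to logarithms. Nothing below depends on that work. As in \cite{NP}, our steps include an exact minimization over a subspace, so we do not count arithmetic operations or pointwise oracle calls.

\section{Conditions on $E$}\label{cond}

We write $q':=q/(q-1)$ and $\|x\|_1:=\sum_j|c_j(x)|$. For a finite index set $J$, let $V(J):=\spn\{\varphi_j:j\in J\}$ and $\one_J:=\sum_{j\in J}\varphi_j$. The orthogonal projections onto $V(J)$ and its complement are $P_J$ and $Q_J$. From now on, $C$ and $c$ are positive constants that depend only on $p$ and $q$. We set
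$$
\alpha_0:=\max\{\alpha,M_0M^{1-q}\},\quad
\beta_0:=\beta\min\{1,(M/\diam\Omega)^{p-1}\},\quad \kappa:=\alpha_0/\beta_0,
$$
and, when $p>q$,
$$\delta_k:=\bigl(\kappa s^{q/2}k^{1-2q}\bigr)^{1/(p-q)}.$$

\subsection{Consequences of the conditions}
The first lemma is essentially in \cite{NP}. The second is a standard argument for subgradient methods \cite[\S3.2]{Ne}.

\begin{lemma}\label{basic}
Let $x\in\Omega$ and $\Delta:=E(x)-\inf_tE(x-tE'(x))$. Then
\begin{equation}\label{growth}
E(x)-E(\bar x)\ge\beta_0\|x-\bar x\|^p,
\end{equation}
\begin{equation}\label{descent}
\|E'(x)\|\le2\alpha_0^{1/q}\Delta^{1/q'}.
\end{equation}
\end{lemma}
\begin{proof}
We have $E'(\bar x)=0$. If $\|x-\bar x\|\le M$, then \eqref{growth} follows from Condition 2 at $\bar x$. Otherwise convexity gives $E(x)-E(\bar x)\ge\beta M^{p-1}\|x-\bar x\|$, which also implies \eqref{growth}.

Let $g:=E'(x)\ne0$ and $t:=(\|g\|/(2\alpha_0))^{1/(q-1)}$. Condition 0 gives $t\le M$. Condition 1 with $h=-tg/\|g\|$ gives $\Delta\ge t\|g\|-\alpha_0t^q=t\|g\|/2$, which is \eqref{descent}.
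\end{proof}

\begin{lemma}\label{plane}
Suppose that $E$ is differentiable at $y$, that $\rho\ge0$, and that $\lan E'(y),y-\bar x\ran\le\rho\|E'(y)\|$. If $\rho\le M$ or $y\in\Omega$, then $E(y)-E(\bar x)\le\alpha_0\rho^q$.
\end{lemma}
\begin{proof}
We may assume $g:=E'(y)\neq0$. By convexity, $E(y)\le E(\bar x+\rho g/\|g\|)$. If $\rho\le M$, apply Condition 1 at $\bar x$. If $\rho>M$ and $y\in\Omega$, then $E(y)-E(\bar x)\le M_0\rho\le\alpha_0\rho^q$.
\end{proof}

\subsection{Functions that satisfy the conditions}\label{examples}
This subsection is needed only for the lower bounds. Call $F:H\to\mathbb R$ \emph{$A$-smooth} if it is convex and differentiable and $B_F(x,h)\le A\|h\|^q$ for all $x,h$. A continuous convex function with
\begin{equation}\label{second}
F(x+h)+F(x-h)\le2F(x)+2\|h\|^q,\qquad x,h\in H,
\end{equation}
is $2$-smooth, as one sees by bounding $F(x-h)$ from below with a subgradient at $x$. By the parallelogram law, $\|\cdot\|^q$ satisfies \eqref{second}. The inequality is preserved by translations, addition of affine functions, infima and convex envelopes. We use three standard constructions.

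\smallskip\noindent
(a) \emph{Distance functions.} For a closed convex set $\mathcal C$, the function $\dist(\cdot,\mathcal C)^q$ is $2$-smooth. Its value and derivative at $x$ are determined by $x-y$, where $y$ is the point of $\mathcal C$ nearest to $x$. Both vanish on $\mathcal C$.

\smallskip\noindent
(b) \emph{Moreau envelopes.} For $f$ convex and $1$-Lipschitz, let $\mathcal Mf(x):=\min_y\{f(y)+\frac12\|x-y\|^2\}$. This function is convex, and its derivative is $1$-Lipschitz and has norm at most $1$. Hence $B_{\mathcal Mf}(x,h)\le\min\{\|h\|^2/2,2\|h\|\}$, and $\mathcal Mf$ is $2$-smooth. The minimizing $y$ is within distance $1$ of $x$. So the value and derivative of $\mathcal Mf$ at $x$ depend only on the values of $f$ within distance $2$ of $x$.

\smallskip\noindent
(c) \emph{Interpolation}, as in \cite{ALM}. Let finitely many points $\xi_i$ and continuous affine functions $\ell_i$ satisfy
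\begin{equation}\label{interp}
\ell_i(\xi_i)-\ell_j(\xi_i)\ge\|\ell_i'-\ell_j'\|^{q'}\quad\text{for all }i,j.
\end{equation}
Young's inequality gives $\ell_j\le\ell_i+\|\cdot-\xi_i\|^q$ on $H$. The convex envelope $F$ of $\min_i(\ell_i+\|\cdot-\xi_i\|^q)$ therefore lies between $\ell_i$ and $\ell_i+\|\cdot-\xi_i\|^q$ for each $i$. It is $2$-smooth, with $F'(\xi_i)=\ell_i'$.

\smallskip
For the lower bounds we fix $p>q$ and $\alpha,\beta,M$ with $\alpha\ge p^24^{p-2}\beta M^{p-q}$. (Conditions 1 and 2 already force $\alpha\ge\beta M^{p-q}$.) Let $\mathcal F_s$ be the class of differentiable convex $E$ that have an $s$-sparse minimizer and satisfy Conditions 0--2 with these constants, with $M_0=\alpha M^{q-1}$ and $\diam\Omega\le M$. On this class $\alpha_0=\alpha$ and $\beta_0=\beta$. Given $\lambda,a>0$ and a function $F$, define
\begin{equation}\label{scale}
\begin{gathered}
W(x):=\frac\lambda p\Bigl(\frac{\|x\|}a\Bigr)^p,\qquad
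d:=\Bigl(\frac{\alpha\lambda}{p2^{p+1}\beta a^q}\Bigr)^{\frac1{p-q}},\\
E_F(x):=\frac\alpha8\Bigl(\frac da\Bigr)^q(F+W)\Bigl(\frac{ax}d\Bigr).
\end{gathered}
\end{equation}

\begin{lemma}\label{scaling}
Let $F$ be $4$-smooth, and let $F'(\zeta)=-\lambda\zeta/a^2$ for an $s$-sparse $\zeta$ of norm $a$. Then $E_F$ has minimizer $\bar x=d\zeta/a$, and
$$E_F(x)-E_F(\bar x)\ge\beta\|x-\bar x\|^p,\qquad x\in H.$$
There is $d_*=d_*(p,q,\alpha,\beta,M)>0$ such that $E_F\in\mathcal F_s$ if $d\le d_*$.
\end{lemma}
\begin{proof}
Since $W'(\zeta)=\lambda\zeta/a^2$, we have $E_F'(\bar x)=0$. By the choice of $d$, the function $E_F$ is the sum of an $(\alpha/2)$-smooth function and $2^{p-2}\beta\|\cdot\|^p$. We use the standard bounds
$$2^{2-p}\|h\|^p\le B_{\|\cdot\|^p}(x,h)\le\tfrac12p^2(\|x\|+\|h\|)^{p-2}\|h\|^2.$$
The first is in \cite[\S4.2]{Ne}, and the second is Taylor's formula. They give $B_{E_F}(x,h)\ge\beta\|h\|^p$ everywhere, and $B_{E_F}(x,h)\le\alpha\|h\|^q$ for $\|x\|,\|h\|\le M$.

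If $d\le M$, it follows that $E_F(0)-E_F(\bar x)\le\alpha d^q$. Then every $x\in\Omega$ has norm at most $d+(\alpha d^q/\beta)^{1/p}$, which is at most $M/2$ for small $d$. A step of length $d$ from $x\in\Omega$ against the gradient lowers $E_F$ by at least $d\|E_F'(x)\|-\alpha d^q$ and by at most $\alpha d^q$. Hence $\|E_F'(x)\|\le2\alpha d^{q-1}$, which is at most $\alpha M^{q-1}$ for small $d$.
\end{proof}

\section{Greedy algorithms for optimization}\label{greedy}

OMP(co) starts from $x_0=0$. At step $m$ it selects an index $j$ that maximizes $|c_j(E'(x_{m-1}))|$, and $x_m$ minimizes $E$ over the span of the selected basis elements. Our algorithm selects by accumulated scores instead.

\medskip\noindent
{\bf Augmented Orthogonal Matching Pursuit (AOMP(co)):}
\begin{itemize}
\item {\bf Step $0$}: Put $x_0:=0$, $G_0:=0$, $J_0:=\emptyset$, and $w_0(j):=0$ for all $j$.
\item {\bf Step $m$}: Let $g_{m-1}:=E'(x_{m-1})$. If $g_{m-1}=0$, stop, and let all later iterates equal $x_{m-1}$. Otherwise let $y_{m-1}:=Q_{J_{m-1}}x_{m-1}$ and
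$$
G_m:=G_{m-1}+\frac{g_{m-1}}{\|g_{m-1}\|},\qquad
w_m(j):=w_{m-1}(j)+\frac{c_j(y_{m-1})^2}{\|y_{m-1}\|^2},
$$
with $0/0:=0$. Then put
\begin{gather*}
J_m:=\{j:\ c_j(G_m)^2+w_m(j)\ge2\},\\
x_m:=\argmin\bigl\{E(x):\ x\in V(J_m)+\spn\{x_{m-1},g_{m-1},G_m\}\bigr\}.
\end{gather*}
\end{itemize}

The minimum exists because $\Omega$ is bounded. The values $E(x_m)$ do not increase, so $x_m\in\Omega$. Lemma \ref{scores} shows that $|J_m|\le m$. The three extra directions are not sparse, and the second stage removes them. It takes $x_k$ and a radius $\varrho\in(0,\infty]$ as input. The default is $\varrho=\infty$.

\medskip\noindent
{\bf Sparse correction:}
\begin{itemize}
\item {\bf Start}: Let $K_0$ index $k$ coefficients of $x_k$ of largest modulus. Put $\tilde x_k:=P_{K_0}x_k$ and $\Gamma_0:=0$.
\item {\bf Step $i$}, $0\le i<k$: Put $K_i:=K_0\cup\{j:|c_j(\Gamma_i)|\ge\sqrt k\}$ and
$$z_i:=\argmin\{E(x):\ x\in V(K_i),\ \|x-\tilde x_k\|\le\varrho\},\qquad v_i:=Q_{K_i}E'(z_i).$$
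If $v_i=0$, stop. Otherwise put $\Gamma_{i+1}:=\Gamma_i+v_i/\|v_i\|$.
\end{itemize}
The last $z_i$ is denoted by $\hat x_{2k}$, since at most $2k$ steps were used in all.

\medskip
Here is the theorem that we improve.

\begin{theorem}[{\cite[Theorem 4.5]{NP}}]\label{old}
Under Conditions 0--2, the iterates of OMP(co) satisfy, for $k\ge2$ and $p>q$,
$$
E(x_k)-E(\bar x)\le A\bigl(s^{q/2}k^{1-q}\bigr)^{\frac p{p-q}},\qquad
\|x_k-\bar x\|\le A\bigl(s^{q/2}k^{1-q}\bigr)^{\frac1{p-q}}.
$$
For $p=q=2$, they satisfy $E(x_k)-E(\bar x)\le(E(0)-E(\bar x))(1-A'/s)^{k-1}$. The positive constants $A,A'$ depend on $p,q,\alpha,\beta,E$.
\end{theorem}

For $k\le16s$ we have $s^{q/2}k^{1-q}\ge1/16$, so the polynomial bounds give no decay in the range excluded from \eqref{intro}.

\section{Main results}\label{results}

In the first three subsections $E$ satisfies Conditions 0--2 and $x_m$ are the iterates of AOMP(co). We write
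$$e_m:=E(x_m)-E(\bar x),\qquad r_m:=Q_{J_m}\bar x.$$
Thus $r_m$ is the part of the minimizer that has not been selected. Step $m+1$ is carried out exactly when $e_m>0$.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{scores}
While the algorithm runs, the sets $J_m$ increase, $|J_m|\le m$, and
$$|c_j(G_m)|<1+\sqrt2,\qquad w_m(j)<3\qquad\text{for all }j.$$
\end{lemma}
\begin{proof}
The gradient at a minimizer over a subspace is orthogonal to that subspace. Therefore
\begin{equation}\label{orth}
g_m\perp x_m,\qquad g_m\perp G_m,\qquad g_m\perp V(J_m),
\end{equation}
and this is trivial for $m=0$. If $j\in J_m$, then $c_j(g_m)=c_j(y_m)=0$. So neither $c_j(G_m)$ nor $w_m(j)$ changes at the next step, and $j\in J_{m+1}$. If $j\notin J_m$, then $|c_j(G_m)|<\sqrt2$ and $w_m(j)<2$, and each changes by at most $1$. This proves the two bounds by induction.

By \eqref{orth}, $\|G_m\|^2=m$. Also $\sum_jw_m(j)\le m$. Hence $2|J_m|\le2m$.
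\end{proof}

The next lemma bounds the time needed to halve the error.

\begin{lemma}\label{halve}
Let $e_n>0$, and put
$$\nu_n:=\bigl(16^q\alpha_0\|r_n\|_1^q/e_n\bigr)^{1/(2q-1)}.$$
Then $\nu_n\ge1$, and $e_{n+m}\le e_n/2$ for every integer $m\ge\nu_n$.
\end{lemma}
\begin{proof}
For $i\ge n$, convexity, \eqref{orth} and $J_n\subset J_i$ give
\begin{equation}\label{conv}
e_i\le\lan g_i,x_i-\bar x\ran=-\lan g_i,r_n\ran.
\end{equation}
The search space at step $i+1$ contains the line $x_i-tg_i$. Hence \eqref{descent} gives
\begin{equation}\label{grad}
\|g_i\|\le2\alpha_0^{1/q}(e_i-e_{i+1})^{1/q'}.
\end{equation}
For $i=n$ these imply $e_n^{1/q}\le2\alpha_0^{1/q}\|r_n\|_1$, so $\nu_n\ge1$.

We may assume $e_{n+m}>0$. Divide \eqref{conv} by $\|g_i\|$ and sum over $n\le i<n+m$. For $j\notin J_n$, Lemma \ref{scores} gives $|c_j(G_{n+m}-G_n)|<1+2\sqrt2<4$. Thus
$$e_{n+m}\sum_{i=n}^{n+m-1}\frac1{\|g_i\|}\le-\lan G_{n+m}-G_n,r_n\ran\le4\|r_n\|_1.$$
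The differences $e_i-e_{i+1}$ sum to at most $e_n$. By \eqref{grad} and the convexity of $t^{-1/q'}$,
$$\sum_{i=n}^{n+m-1}\frac1{\|g_i\|}\ge\frac m{2\alpha_0^{1/q}}\Bigl(\frac m{e_n}\Bigr)^{1/q'}.$$
Since $1+1/q'=(2q-1)/q$, the last two displays give $e_{n+m}\le\frac12e_n(\nu_n/m)^{(2q-1)/q}$.
\end{proof}

Because $x_n$ is not supported on $J_n$, the vector $r_n$ can be much larger than $x_n-\bar x$. The scores $w_m$ make this rare. Call an index $n$ with $e_n>0$ \emph{regular} if $\|r_n\|\le2\|x_n-\bar x\|$, and \emph{exceptional} otherwise.

\begin{lemma}\label{count}
There are at most $4s$ exceptional indices. If $e_k>0$, there are regular indices $n_1<\dots<n_b\le k$, with $b\ge0$, such that
\begin{equation}\label{blocks}
e_{n_{l+1}}\le\tfrac12e_{n_l}\quad(1\le l<b),\qquad k<4s+2\sum_{l=1}^b\nu_{n_l}.
\end{equation}
\end{lemma}
\begin{proof}
If $n$ is exceptional, then $\|y_n-r_n\|\le\|x_n-\bar x\|<\|r_n\|/2$. So $y_n\ne0$, and the angle between $y_n$ and $r_n$ is less than $\pi/6$. As $r_n\in V(S)$, we get $\|P_Sy_n\|^2\ge\frac34\|y_n\|^2$. Hence $\sum_{j\in S}w_n(j)$ increases by at least $3/4$ at step $n+1$. This sum never decreases and stays below $3s$, which proves the first claim.

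Now cover $\{0,\dots,k\}$ by consecutive blocks of integers, starting at $0$. A block that starts at an exceptional index has length $1$. A block that starts at a regular index $n$ has length $\lceil\nu_n\rceil\le2\nu_n$. Let the $n_l$ be the regular starting points. Then \eqref{blocks} follows from Lemma \ref{halve} and from adding the lengths.
\end{proof}

\subsection{Convergence rates for AOMP(co)}

\begin{theorem}\label{main}
Let $E$ satisfy Conditions 0, 1 and 2, and let its minimizer have support $S$ of size $s$. Then AOMP(co) has the following properties.

\noindent{\rm(i)} If $p>q$ and $k\ge8s$, then
$$\|x_k-\bar x\|\le C\delta_k,\qquad e_k\le C\beta_0\delta_k^p=C\beta_0\bigl(\kappa s^{q/2}k^{1-2q}\bigr)^{\frac p{p-q}}.$$

\noindent{\rm(ii)} If $p=q=2$, then for all $k\ge0$,
$$\beta_0\|x_k-\bar x\|^2\le e_k\le2e_0\cdot2^{-(k-4s)/(21(\kappa s)^{1/3})}.$$

\noindent{\rm(iii)} In both cases, $x_k=\bar x$ as soon as
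$$k\ge4s+C\sum_{j\in S}\bigl(\kappa|c_j(\bar x)|^{q-p}\bigr)^{1/(2q-1)}.$$
For $p=q=2$ this reads $k\ge(4+C\kappa^{1/3})s$.
\end{theorem}
\begin{proof}
If $e_k=0$, then $x_k=\bar x$. So assume $e_k>0$, and take $n_1,\dots,n_b$ from Lemma \ref{count}. Put $d_n:=(e_n/\beta_0)^{1/p}$. By \eqref{growth}, $\|x_n-\bar x\|\le d_n$. For regular $n$ we thus have $\|r_n\|\le2d_n$ and $\|r_n\|_1\le2\sqrt s\,d_n$. Consequently
\begin{equation}\label{nu}
\nu_n^{2q-1}=16^q\kappa\|r_n\|_1^qd_n^{-p}\le32^q\kappa s^{q/2}d_n^{q-p}.
\end{equation}

(i) We have $d_{n_l}\ge2^{(b-l)/p}d_k$. Inserting \eqref{nu} into \eqref{blocks} and summing a geometric series, we obtain
$$k/2\le k-4s\le C\bigl(\kappa s^{q/2}d_k^{q-p}\bigr)^{1/(2q-1)}.$$
Hence $d_k\le C\delta_k$, which gives both estimates.

(ii) Here \eqref{nu} gives $2\nu_{n_l}\le21(\kappa s)^{1/3}$. So $b\ge(k-4s)/(21(\kappa s)^{1/3})$, while $e_k\le2^{1-b}e_0$.

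(iii) Let $a_j:=|c_j(\bar x)|$. For regular $n$, each nonzero coefficient of $r_n$ is a coefficient of $\bar x$ of modulus at most $2d_n$. Since $q/(2q-1)\le1$, the equality in \eqref{nu} yields
$$\nu_n\le C\sum_{j\in S:\ a_j\le2d_n}\bigl(\kappa a_j^qd_n^{-p}\bigr)^{1/(2q-1)}.$$
Fix $j$ and let $n$ run through $n_1,n_2,\dots$. As long as the $j$-th term is present, it grows each time by a factor of at least $2^{1/(2q-1)}$, and it does not exceed $(2^p\kappa a_j^{q-p})^{1/(2q-1)}$. Its total contribution is therefore at most $C(\kappa a_j^{q-p})^{1/(2q-1)}$. By \eqref{blocks}, $k$ is smaller than the number stated in (iii).
\end{proof}

\begin{rem}
Lemma \ref{halve} uses neither Condition 2 nor sparsity. If we only know that $\|\bar x\|_1<\infty$, we can use $\|r_n\|_1\le\|\bar x\|_1$ and give every block the length $\lceil\nu_n\rceil$. The proof of (i) then yields $e_k\le C\alpha_0\|\bar x\|_1^qk^{1-2q}$ for all $k\ge1$. The corresponding rate in \cite{T1}, for general dictionaries, is $k^{1-q}$.
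\end{rem}

\subsection{Convergence rates for the sparse outputs}

\begin{theorem}\label{sparse}
Let $E$ be as in Theorem \ref{main}, let $k\ge8s$, and let $\varrho=\infty$. Then $\tilde x_k$ is $k$-sparse, $\hat x_{2k}$ is $2k$-sparse, and
\begin{equation}\label{transfer}
\|\tilde x_k-\bar x\|\le2\|x_k-\bar x\|,\qquad
E(\hat x_{2k})-E(\bar x)\le\alpha_0\Bigl(\frac{16s}k\Bigr)^{q/2}\|x_k-\bar x\|^q.
\end{equation}
In particular, for $p>q$ we have $\|\tilde x_k-\bar x\|\le C\delta_k$ and
$$
E(\hat x_{2k})-E(\bar x)\le C\alpha_0(s/k)^{q/2}\delta_k^q
=C\alpha_0\kappa^{\frac q{p-q}}s^{\frac{pq}{2(p-q)}}k^{-\frac{q(p+3q-2)}{2(p-q)}}.
$$
The same conclusions hold if $E$ is differentiable on $H$ and $2\|x_k-\bar x\|\le\varrho\le M$. In that case also $\|\hat x_{2k}-\bar x\|\le2\varrho$.
\end{theorem}

Thus, for differentiable $E$ with known parameters and large $k$, the choice $\varrho=C\delta_k$ gives one sparse element that satisfies both estimates in \eqref{intro}.

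\begin{proof}
The element $\tilde x_k$ is a best $k$-term approximation to $x_k$, and $\bar x$ is $k$-sparse. So $\|\tilde x_k-x_k\|\le\|\bar x-x_k\|$. This gives the first bound in \eqref{transfer} and the final estimate of the theorem.

Since $v_i$ vanishes on $K_i$, the sets $K_i$ increase, and $E(z_i)$ does not increase. From $\|\Gamma_i\|\le k$ we get $|K_i|\le2k$. As in Lemma \ref{scores}, all coefficients of $\Gamma_i$ have modulus at most $\sqrt k+1\le2\sqrt k$. Those in $K_0$ vanish.

We have $\|P_{K_i}\bar x-\tilde x_k\|\le\|\bar x-\tilde x_k\|\le\varrho$, so $P_{K_i}\bar x$ competes in the minimization that defines $z_i$. Hence $\lan E'(z_i),P_{K_i}\bar x-z_i\ran\ge0$, that is,
\begin{equation}\label{vi}
\lan E'(z_i),z_i-\bar x\ran\le-\lan v_i,\bar x\ran .
\end{equation}
If some $v_i$ vanishes, \eqref{vi} gives $E(z_i)=E(\bar x)$ and we are done. Otherwise
$$
-\sum_{i=0}^{k-1}\frac{\lan v_i,\bar x\ran}{\|v_i\|}=-\lan\Gamma_k,Q_{K_0}\bar x\ran
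\le2\sqrt{ks}\,\|Q_{K_0}\bar x\|\le2\sqrt{ks}\,\|\tilde x_k-\bar x\|.
$$
So for some $i$ we have $-\lan v_i,\bar x\ran\le\rho\|v_i\|\le\rho\|E'(z_i)\|$, where $\rho:=4\sqrt{s/k}\,\|x_k-\bar x\|$. If $\varrho=\infty$, then $z_i\in\Omega$. In the other case $\rho\le\varrho\le M$. By \eqref{vi} and Lemma \ref{plane}, $E(z_i)-E(\bar x)\le\alpha_0\rho^q$. This proves \eqref{transfer}, and the rates follow from Theorem \ref{main}(i).
\end{proof}

\subsection{Optimality of the rates}

Let $p>q$, and let $\mathcal F_s$ be the class from \S\ref{examples}. We first show that Theorem \ref{old} cannot be improved, uniformly over this class, for OMP(co) itself.

\begin{theorem}\label{omplow}
There is $k_0=k_0(p,q,\alpha,\beta,M)$ with the following property. For $s\ge1$ and $k\ge k_0s^{q'/2}$ there is $E\in\mathcal F_s$ for which the $k$-th iterate of OMP(co) satisfies
$$\|x_k-\bar x\|\ge c\bigl(\kappa s^{q/2}k^{1-q}\bigr)^{\frac1{p-q}},\qquad
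E(x_k)-E(\bar x)\ge c\beta\bigl(\kappa s^{q/2}k^{1-q}\bigr)^{\frac p{p-q}}.$$
\end{theorem}
\begin{proof}
Put $m:=k+1$, $S:=\{m+1,\dots,m+s\}$ and $\gamma:=\frac18m^{-1/q'}$. In \eqref{scale} take $\lambda:=2$ and $a:=5/(\gamma\sqrt s)$, and let $\zeta:=as^{-1/2}\one_S$. Note that $a\ge40k_0^{1/q'}$. We choose $k_0$ so large that $a\ge48$, that $d\le d_*$, and that $W'$ is $\frac1{128}$-Lipschitz on $\{\|x\|\le8\}$. For $0\le i\le k$ define
$$
\xi_i:=\frac8{\sqrt m}\sum_{j=1}^i\varphi_j,\qquad
\eta_i:=-\gamma(\varphi_{i+1}+\one_S)-\frac1{4\sqrt m}\sum_{j=i+1}^m\varphi_j,
$$
$$\ell_i(x):=2-\frac im-W(\xi_i)+\lan\eta_i-W'(\xi_i),x-\xi_i\ran .$$
Add the point $\xi_*:=\zeta$ with $\ell_*(x):=-2\lan\zeta,x\ran/a^2$. We check \eqref{interp}.

Let $i\ne j$ lie in $\{0,\dots,k\}$, and put $\tau:=|i-j|/m$. The number $-\lan\eta_j,\xi_i-\xi_j\ran$ is $0$ if $i<j$, and at least $2\tau$ if $i>j$. Since $\|\xi_i-\xi_j\|=8\sqrt\tau$,
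$$\ell_i(\xi_i)-\ell_j(\xi_i)=\frac{j-i}m-\lan\eta_j,\xi_i-\xi_j\ran-B_W(\xi_j,\xi_i-\xi_j)\ge\tfrac34\tau .$$
On the other hand, $1/m\le\tau\le1$ and $q'\ge2$ give
$$\|\ell_i'-\ell_j'\|\le\sqrt2\gamma+\tfrac14\sqrt\tau+\tfrac1{16}\sqrt\tau\le\tfrac34\tau^{1/q'}.$$
For the pairs involving $\xi_*$, we have $\|\ell_i'-\ell_*'\|\le\frac3a+\frac18+\frac14+\frac1{16}\le\frac12$, while
$$\ell_i(\xi_i)\ge\tfrac34,\qquad\ell_*(\xi_i)=0,\qquad\ell_*(\zeta)=-2,\qquad\ell_i(\zeta)\le2-5+\tfrac12 .$$
So \eqref{interp} holds in all cases.

Let $F$ be given by construction (c). Then $E_F\in\mathcal F_s$ by Lemma \ref{scaling}, and $(F+W)'(\xi_i)=\eta_i$. By strict convexity, $\xi_i$ is the unique minimizer of $F+W$ on $V(\{1,\dots,i\})$. The coefficient of $\eta_i$ of largest modulus is unique and has index $i+1$. Hence OMP(co) applied to $E_F$ selects $1,\dots,k$ and misses $S$. Therefore $\|x_k-\bar x\|\ge d$ and $E_F(x_k)-E_F(\bar x)\ge\beta d^p$, where $d^{p-q}=c\kappa s^{q/2}m^{1-q}$.
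\end{proof}

We turn to general algorithms. A \emph{method of length $n$} is a deterministic rule that builds spaces
$$U_0=\{0\},\qquad U_{i+1}=U_i+\spn\{u_{i+1}\},\quad 0\le i<n.$$
The vector $u_{i+1}$ may depend on the entire restrictions of $E$ and $E'$ to $U_i$. The output $\hat x\in H$ may depend on their restrictions to $U_n$. The method may know $s$ and all constants. Without loss of generality it is defined for all differentiable convex $E$.

We call it a \emph{span method} if every $u_{i+1}$ is a basis element, or a gradient $E'(x)$ with $x\in U_i$, or the result of applying one scalar function to all coefficients of some $x\in U_i$. For example, $k$ steps of OMP(co) form a span method of length $k$. Each of our outputs $x_k$, $\tilde x_k$ and $\hat x_{2k}$ comes from a span method of length $4k$. The next theorem therefore matches Theorem \ref{main}(i) and Theorem \ref{sparse}.

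\begin{theorem}\label{low}
There is $n_0=n_0(p,q,\alpha,\beta,M)$ such that the following holds for $n\ge\max\{s,n_0\}$.

\noindent{\rm(i)} For every span method of length $n$ there is $E\in\mathcal F_s$ with
\begin{equation}\label{low1}
\|\hat x-\bar x\|\ge c\delta_n,\qquad E(\hat x)-E(\bar x)\ge c\beta\delta_n^p.
\end{equation}
If the outputs of the method are $n$-sparse, we can require in addition that
\begin{equation}\label{low2}
E(\hat x)-E(\bar x)\ge c\alpha(s/n)^{q/2}\delta_n^q.
\end{equation}

\noindent{\rm(ii)} For an arbitrary method of length $n$, there is $E\in\mathcal F_s$ for which \eqref{low1} holds with $\delta_n(\log2n)^{-q/(p-q)}$ in place of $\delta_n$.
\end{theorem}
\begin{proof}
We use a resisting oracle with local smoothing, as in \cite{GN}, and add terms that make the minimizer sparse and hide its support.

In case (i) let $N:=8n$ and $\chi:=1$. In case (ii) let $t:=n\lceil10\log_2(2n)\rceil$, $N:=2t$ and $\chi:=0$. Put
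$$I:=\{1,\dots,N\},\quad\theta:=\frac1{24N},\quad\lambda:=8n,\quad L:=\frac\lambda\theta,\quad a:=\frac L{\sqrt s},$$
$$\mathcal C:=\Bigl\{x\in V(I):\ 0\le c_j(x)\le 2L/N\text{ for all }j,\ \ \sum_jc_j(x)=L\Bigr\}.$$
With these $\lambda$ and $a$, the number $d$ in \eqref{scale} equals $c\,\delta_n(n/N)^{q/(p-q)}$. Since $s\le n$, we have $d\le d_*$ once $n_0$ is large.

\smallskip\noindent
\emph{The answers.} Let $R_{-1}:=I$. When the method has built $U_i$, $0\le i\le n$, we choose $R_i\subset R_{i-1}$ and $h_i\in H$ with
\begin{equation}\label{adv}
|R_i|\ge N/2,\qquad h_i\perp U_i,\qquad\|h_i\|\le\tfrac12,\qquad c_j(h_i)\le-3\theta\quad(j\in R_i).
\end{equation}
We then set
$$f_i(x):=\lan h_i,x\ran+\theta\|P_Ix\|_1-2i,\qquad
F_i:=\mathcal M\bigl(\max_{l\le i}f_l\bigr)+\chi\dist(\cdot,\mathcal C)^q,$$
and give the method the restrictions of $E_{F_i}$ and $E_{F_i}'$ to $U_i$. Each $f_i$ is convex and $1$-Lipschitz. We next show that \eqref{adv} can be achieved.

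\smallskip\noindent
\emph{The choice in case (i).} Suppose that, after one index is removed from $R_{i-1}$, every element of $U_i$ has constant coefficients on the remaining set. This is true for $i=0$. Remove that index and one more index $j_i$, call the rest $R_i$, and put
$$h_i:=\tfrac14\bigl(\varphi_{j_i}-|R_i|^{-1}\one_{R_i}\bigr).$$
Then \eqref{adv} holds, because at most $2(n+1)\le N/2$ indices are ever removed. The function $E_{F_i}$ is invariant under permutations of the coordinates in $R_i$. So its gradient at any point of $U_i$ is constant on $R_i$. Hence $u_{i+1}$ is either a basis element or constant on $R_i$, and the induction continues.

\smallskip\noindent
\emph{The choice in case (ii).} Start with $R=R_{i-1}$. As long as some $\mu\in\conv\{\varphi_j:j\in R\}$ has $\dist(\mu,U_i)<1/(4N)$, remove from $R$ the index of a largest coefficient of $\mu$. Let $R_i$ be the final set.

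We claim that fewer than $t$ indices are removed over all stages. Otherwise consider the $N\times t$ matrix whose columns are the first $t$ vectors $\mu$, with singular values $\sigma_1\ge\dots\ge\sigma_t$. Its rows at the removed indices form a triangular matrix with diagonal entries at least $1/N$. By the Cauchy--Binet formula, $\prod_l\sigma_l\ge N^{-t}$. The columns have norm at most $1$, so $\sigma_1\le\sqrt t$. They all lie within $1/(4N)$ of one space of dimension at most $n$, so $\sum_{l>n}\sigma_l^2\le t/(16N^2)$. Since $t\ge2n$, the inequality between the arithmetic and geometric means gives
$$N^{-t}\le t^{n/2}(2N)^{n-t},\qquad\text{that is,}\qquad2^{t/n}\le4t^{3/2}.$$
This contradicts the definition of $t$, and the claim follows.

Let $v$ be the point of least norm in the projection of $\conv\{\varphi_j:j\in R_i\}$ onto $U_i^\perp$. Then $\|v\|\ge1/(4N)$, and $c_j(v)\ge\|v\|^2$ for $j\in R_i$. So $h_i:=-v/(2\|v\|)$ satisfies \eqref{adv}.

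\smallskip\noindent
\emph{The hidden minimizer.} For $S\subset R_n$ with $|S|=s$, put $\zeta:=(L/s)\one_S$, which has norm $a$. Define
$$f_S(x):=-\theta\lan\one_S,x\ran-2(n+1),\qquad\mathcal C_S:=\conv(\mathcal C\cup\{\zeta\}),$$
$$F_S:=\mathcal M\bigl(\max\{f_0,\dots,f_n,f_S\}\bigr)+\chi\dist(\cdot,\mathcal C_S)^q.$$
The function $F_S$ is $4$-smooth. By \eqref{adv}, $f_i(\zeta)\le-2\lambda$ for all $i$, whereas $f_S(\zeta)=-\lambda-2(n+1)\ge-2\lambda+4$. So the maximum equals the affine function $f_S$ within distance $2$ of $\zeta$. By (a) and (b),
$$F_S'(\zeta)=-\theta\one_S=-\lambda\zeta/a^2.$$
Lemma \ref{scaling} shows that $E_{F_S}\in\mathcal F_s$, with minimizer $ds^{-1/2}\one_S$.

We check that $F_S$ and $F_i$ have the same value and derivative at each $x\in U_i$. If $\|y-x\|\le2$, then $|\lan h_l,y\ran|\le1$ for $i\le l\le n$. Hence $f_l(y)\le f_i(y)$ for $l>i$, and $f_S(y)\le f_i(y)$. By (b), the Moreau terms agree at $x$ together with their derivatives.

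In case (i) we must also compare the distance terms. Let $y$ be the point of $\mathcal C$ nearest to $x$. The vector $x$ is constant on $R_n$, and by symmetry so is $y$. The point $\zeta_0:=(L/|R_n|)\one_{R_n}$ lies in $\mathcal C$. Therefore
$$\lan x-y,\zeta-y\ran=\lan x-y,\zeta_0-y\ran\le0.$$
So $y$ is also the point of $\mathcal C_S$ nearest to $x$, and (a) applies.

\smallskip\noindent
\emph{Conclusion.} For every such $S$, the method applied to $E_{F_S}$ receives the answers given above and returns the same $\hat x$. Take two disjoint sets of size $s$ in $R_n$. In case (i), if $\hat x$ is $n$-sparse, take them outside its support $T$. This is possible because $|R_n|\ge4n$. The two minimizers are orthogonal and have norm $d$. So for one of the two sets $\|\hat x-\bar x\|\ge d/2$. With Lemma \ref{scaling}, this proves \eqref{low1} and (ii).

For \eqref{low2}, note that $\lan y,\one_{I\setminus T}\ran\ge L/2$ for all $y\in\mathcal C$ and for $y=\zeta$. The same then holds on $\mathcal C_S$. So every vector supported on $T$ has distance at least $L/(2\sqrt N)=\frac a2\sqrt{s/N}$ from $\mathcal C_S$. The function $F_S+W$ without its distance term is convex and is also minimized at $\zeta$. Therefore
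$$E_{F_S}(\hat x)-E_{F_S}(\bar x)\ge\frac\alpha8\Bigl(\frac d2\sqrt{s/N}\Bigr)^q,$$
which is \eqref{low2}.
\end{proof}

\begin{rem}
For $p=q=2$, the same construction works with $E=F_S+W$ and no rescaling. For large $M$ its condition number is $\kappa=1+8a^2/\lambda\le CnN^2/s$, and the method returns $\hat x$ with $\|\hat x-\bar x\|\ge\|\bar x\|/2$. Since $N\le Cn\log2n$, no method can lower the power $1/3$ of $\kappa$ in Theorem \ref{main}(iii). We have not shown that the factor $s$ there is optimal. Nor have we proved \eqref{low2} beyond span methods, or any lower bound for randomized methods.
\end{rem}

\begin{thebibliography}{99}
\bibitem{AS} K. Axiotis and M. Sviridenko, \emph{Sparse convex optimization via adaptively regularized hard thresholding}, arXiv:2006.14571.
\bibitem{ALM} D. Azagra, E. Le Gruyer and C. Mudarra, \emph{Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces}, J. Funct. Anal. 274 (2018).
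\bibitem{BMBO} M. Burger, M. M\"oller, M. Benning and S. Osher, \emph{An adaptive inverse scale space method for compressed sensing}, Math. Comp. 82 (2013), 269--299.
\bibitem{DT} A. Dereventsov and V. Temlyakov, \emph{Biorthogonal greedy algorithms in convex optimization}, arXiv:2001.05530.
\bibitem{FKV} A. Frieze, R. Kannan and S. Vempala, \emph{Fast Monte-Carlo algorithms for finding low-rank approximations}, J. ACM 51 (2004).
\bibitem{GP} Z. Gao and G. Petrova, \emph{Rescaled pure greedy algorithm for convex optimization}, Calcolo 56 (2019).
\bibitem{G} C. Guzm\'an, \emph{Open problem: the oracle complexity of smooth convex optimization in nonstandard settings}, Proc. COLT, 2015.
\bibitem{GN} C. Guzm\'an and A. Nemirovski, \emph{On lower complexity bounds for large-scale smooth convex optimization}, J. Complexity 31 (2015); arXiv:1307.5001.
\bibitem{LZ} Y. Li and G. Zhang, \emph{Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces}, arXiv:2612.28766.
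\bibitem{LMW} H. Lin, V. Mirrokni and D. P. Woodruff, \emph{The condition-number barrier in sparse least squares}, arXiv:2608.02588.
\bibitem{NZ} G. Narkiss and M. Zibulevsky, \emph{Sequential subspace optimization method for large-scale unconstrained problems}, technical report, Technion, 2005.
\bibitem{Nem} A. Nemirovski, \emph{Orth-method for smooth convex optimization} (in Russian), Izv. Akad. Nauk SSSR, Tekhn. Kibernet. (1982), no. 2.
\bibitem{NN} A. Nemirovski and Yu. Nesterov, \emph{Optimal methods of smooth convex minimization}, USSR Comput. Math. Math. Phys. 25 (1985).
\bibitem{Ne} Yu. Nesterov, \emph{Lectures on Convex Optimization}, 2nd ed., Springer, 2018.
\bibitem{NP} H. Nguyen and G. Petrova, \emph{Greedy strategies for convex optimization}, arXiv:1401.1754.
\bibitem{T1} V. Temlyakov, \emph{Greedy approximation in convex optimization}, Constr. Approx. 41 (2015), 269--296.
\bibitem{T2} V. Temlyakov, \emph{Chebushev greedy algorithm in convex optimization}, arXiv:1312.1244.
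\bibitem{Z} T. Zhang, \emph{Sparse recovery with orthogonal matching pursuit under RIP}, IEEE Trans. Inform. Theory 57 (2011); arXiv:1005.2249.
\end{thebibliography}

\end{document}
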